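# The Price of Uniformly Valid Finite Sample Inference in Stationary Time Series Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large must a critical value be if a test on a regression coefficient is to keep its level whatever the stationary dynamics of the regressors? We answer this question, up to absolute constants, for Gaussian regressions with $n$ observations and $p$ predetermined regressors. The square root of the likelihood ratio statistic exceeds $14p+x\le n/2$ with probability at most $e^{-x^2/2}$. No mixing, eigenvalue or finite order condition is needed. A bound of the same order holds for the least squares error in non-Gaussian linear processes with two moments. Conversely, stationary ergodic models whose coefficients differ by a multiple of $p$ standard errors can be statistically indistinguishable. The smallest valid critical value, over all estimators, is therefore of order $p$ when $p\le\sqrt n$, and it grows exponentially in $p^2/n$ beyond that point. As an application, we obtain an adaptive lasso test for false positives that is valid in finite samples under any data-driven tuning.

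## 1 Introduction

In a time series regression, the current error usually moves future regressors. One cannot condition on the design, so the exact theory of Student and Fisher is unavailable. Critical values are taken from limit theorems, whose accuracy depends on unknown dynamics.

Audrino and Camponovo (2013) set a more demanding goal for tests based on the adaptive lasso of Zou (2006). Following Andrews and Guggenberger (2010), they define size as a supremum. They take it over all tuning parameters and all stationary models that obey a law of large numbers and a central limit theorem, and they claim that the normal critical value gives the correct asymptotic size. The claim cannot hold as stated. The class contains arbitrarily persistent processes (Dickey and Fuller, 1979), and shrinkage adds a lack of uniformity of its own (Pötscher and Schneider, 2009). Their formulation nevertheless raises a basic question. Is there *any* critical value, bounded in $n$, that is valid for all stationary dynamics? If so, how must it depend on the number of regressors?

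Three lines of research come closest.

- Mikusheva (2007) and Holberg and Ditlevsen (2023) give uniform asymptotics for finite order autoregressions, with restrictions on the roots near the unit circle. Phillips (2002) shows that unit root $t$ statistics grow like the square root of the number of fitted trends.
- Self-normalized inequalities (Lai and Wei, 1982; Abbasi-Yadkori et al., 2011) bound a regularized statistic by a log-determinant. For persistent linear systems they leave factors $\log n$ and condition numbers (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019). Khamaru et al. (2021) and Chen et al. (2026) study what is possible for adaptive designs without stationarity.
- Mikusheva and Sølvsten (2024) allow many controls and feedback that lasts finitely many periods. They find a least squares bias of order $p/\sqrt n$ standard errors and show how to remove it.

We make two contributions. First, we show that for Gaussian and linear processes, stationarity alone bounds the least squares statistics by a multiple of $p$, uniformly in $n\ge p^2$. Second, we show that no procedure can improve this order. The distortion is $p$ standard errors rather than $p/\sqrt n$, and no correction removes it. We are not aware of an earlier version of either result.

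Several ingredients are borrowed. We use the martingale arguments of the self-normalized literature. Extrapolation along arithmetic progressions appears in Chen et al. (2016), and Avron et al. (2019) show that general spectra can behave like finitely many frequencies. All-pass filters are a known source of observational equivalence (Lippi and Reichlin, 1994).

Section 2 describes the model. Section 3 gives the upper bounds. Section 4 gives the lower bound and the adaptive lasso test, and Section 5 concludes. Proofs are collected in the appendix.

## 2 Model and Notation

We observe
$$Y_t=\theta^{*\prime}Z_t+\epsilon_t,\qquad t=1,\dots,n,\tag{1}$$
where $Z_t\in\mathbb R^p$ may contain lags of $Y_t$, covariates and lagged predictors. The regressors are defined for all $t\in\mathbb Z$ and are predetermined: for some filtration, $Z_t$ is $\mathcal F_{t-1}$-measurable and $\epsilon_t$ is $\mathcal F_t$-measurable. Let $Z$ be the $n\times p$ design matrix and $V=Z'Z$. We write $|\cdot|$ for the Euclidean norm, $P_Z$ for the projection on the columns of $Z$, and $M_Z=I-P_Z$.

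**Assumption G.** The process $\{Z_t\}$ is Gaussian, $\{Z_t-EZ_t\}$ is stationary, and $V$ is almost surely nonsingular. The error $\epsilon_t\sim N(0,\sigma^2)$, with $\sigma>0$, is independent of $\mathcal F_{t-1}$.

The spectrum of the regressors and the feedback from past errors are unrestricted. So is the mean $EZ_t$, which allows for trends, breaks and dummies.

Let $\Gamma$ be the class of models satisfying Assumption G. Let $\Gamma_0\subset\Gamma$ contain those in which $(Z_t,\epsilon_t)$ is jointly Gaussian, centered, stationary and ergodic, with $EZ_tZ_t'$ nonsingular. By the ergodic theorem and the martingale central limit theorem, $\Gamma_0$ lies in the parameter space of Audrino and Camponovo (2013).

With $\hat\theta_{LS}$ the least squares estimator, define
$$Q=(\hat\theta_{LS}-\theta^*)'V(\hat\theta_{LS}-\theta^*)=|P_Z\epsilon|^2,\qquad RSS=|\epsilon|^2-Q,\qquad LR=n\log\frac{|\epsilon|^2}{RSS}.$$
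Thus $LR$ is the likelihood ratio statistic at the true $\theta^*$, with $\sigma$ unknown. The usual standard errors are $se_i=\hat\sigma\sqrt{(V^{-1})_{ii}}$, where $\hat\sigma^2=RSS/(n-p)$. Finally, put
$$k_n(x)=\sqrt{n\,(e^{x^2/n}-1)}.$$
The ratio $k_n(x)/x$ is increasing, and it lies between $1$ and $\sqrt2$ for $0<x\le\sqrt n$. The Cauchy–Schwarz inequality gives
$$\max_i\frac{|\hat\theta_{LS,i}-\theta_i^*|}{se_i}\le\frac{\sqrt Q}{\hat\sigma}\le k_n\big(\sqrt{LR}\big).\tag{2}$$

## 3 Uniform Bounds for Least Squares

Our first result holds at a fixed sample size and contains no unknown quantity.

**Theorem 3.1.** *Let Assumption G hold. If $x\ge0$ and $14p+x\le n/2$, then*
$$P\big(\sqrt{LR}\ge14p+x\big)\le e^{-x^2/2}.$$

With strictly exogenous regressors and $n$ large, $\sqrt{LR}$ is close to $\sqrt p$ and has Gaussian tails. Under stationary feedback, the tail bound keeps the same leading exponent, and the location moves at most to a multiple of $p$.

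The bound also applies when there are $\bar p$ candidate regressors, possibly more than $n$. Suppose that at most $s$ of them are active and that every set $S$ of $2s$ candidates satisfies Assumption G. The best subset estimator of size $s$ obeys
$$|Z(\hat\theta-\theta^*)|^2\le4\max_S|P_{Z_S}\epsilon|^2.$$
Let $x^2=4s\log\bar p+2\log(1/\alpha)$ and suppose $28s+x\le n/2$. Since $Q\le|\epsilon|^2LR/n$, a union bound shows that the loss is at most $4(28s+x)^2|\epsilon|^2/n$ with probability at least $1-\alpha$.

The order $p^2$ for $Q$ does not depend on normality.

**Theorem 3.2.** *Let $\{Z_t\}$ be covariance stationary with mean $\mu$. Assume that:*

*(i) every coordinate of every $Z_t-\mu$ is an $L^2$-convergent linear combination of one countable family of independent, centered, unit variance random variables, whose densities are bounded by $K\ge1$;*

*(ii) $E[\epsilon_t|\mathcal F_{t-1}]=0$ and $E[\epsilon_t^2|\mathcal F_{t-1}]\le\sigma^2$.*

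*Then, for an absolute constant $C$ and all $n$, $p$ and $\alpha\in(0,1)$,*
$$P\Big(|P_Z\epsilon|^2>\frac{C\sigma^2\,p\,\{p+\log(K/\alpha)\}}{\alpha}\Big)\le\alpha.$$

The theorem covers, for instance, all linear processes with finite variance Student innovations. Their coefficients need only be square summable.

Neither stationarity nor a restriction on the distribution can be dropped. Take normal errors and the two regressors defined by $W_1=1$, $X_1=0$ and
$$W_{t+1}=3W_t,\qquad X_{t+1}=3(X_t-\epsilon_t).$$
Choose $g$ such that $x_t=X_t-gW_t$ vanishes at $t=n+1$. Then $x_t=\epsilon_t+x_{t+1}/3$, so $|x-\epsilon|\le|x|/3\le|\epsilon|/2$. Hence $LR\ge n\log4$. This design is Gaussian but not stationary.

Now restart both recursions every $N\gg n$ periods, with a uniformly random phase. The design becomes stationary and ergodic, but it is no longer Gaussian. We still have $LR\ge n\log4$ whenever the sample contains no restart.

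## 4 Finite Sample Inference with the Adaptive Lasso

For a single coefficient, (2) looks wasteful, and one might hope to do better with shrinkage, a bias correction or a bootstrap. The next theorem excludes this.

**Theorem 4.1.** *For every $\eta>0$ there is a $p_0$ with the following property. If $p_0\le p\le n/16$, there are models $P_{0,b},P_{1,b}\in\Gamma_0$, indexed by $b\in\mathbb R^{p-1}$, and a distribution $\pi$ such that:*

*(I) Coefficients: $\theta^*=0$ under $P_{0,b}$, and $\theta_1^*=1$ under $P_{1,b}$.*

*(II) Indistinguishability: the laws of the sample under $\int P_{0,b}\,\pi(db)$ and $\int P_{1,b}\,\pi(db)$ are within $\eta$ in total variation.*

*(III) Separation: under each $P_{1,b}$, with probability at least $1-\eta$, we have $1/se_1>k_n(p/30)$ and $\hat\theta_{LS,1}\ge1/2$.*

Every test of $\theta_1^*=0$ with size $\alpha$ on $\Gamma_0$ therefore has power at most $\alpha+\eta$ against some model whose coefficient is more than $p/30$ standard errors from zero.

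Moreover, under some $P_{0,b}$ the usual $t$ statistic exceeds $p/60$ with probability at least $1-2\eta$, although $Y_t$ is white noise and the regression is correctly specified. This holds for every $n\ge16p$. For large $p$, the studentized test of Audrino and Camponovo (2013) thus has asymptotic size close to one, even without shrinkage.

The construction needs feedback in only one regressor. The others are strictly exogenous and slowly moving. Once they are partialled out, a certain filter of *past* errors becomes almost equal to a filter of *present and future* errors. The data then cannot reveal which of two white noises is the regression error.

Theorems 3.1 and 4.1 together answer the question of the introduction. Let $\kappa^*$ be the infimum of all $\kappa$ for which some estimator $\tilde\theta_1$ satisfies
$$\sup_{P\in\Gamma}P\big(|\tilde\theta_1-\theta_1^*|>\kappa\,se_1\big)\le\alpha.$$

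**Corollary 4.1.** *Let $0<\alpha<1/2$. There is a $p_0(\alpha)$ such that, for $p_0(\alpha)\le p\le n/30$,*
$$k_n(p/60)\le\kappa^*\le k_n(15p).$$
*The same bounds hold with $\Gamma_0$ in place of $\Gamma$.*

Hence $\kappa^*$ has exact order $p$ for $p\le\sqrt n$. For $p\gg\sqrt n$, the quantity $\log(\kappa^*/\sqrt n)$ has exact order $p^2/n$.

We now return to the adaptive lasso,
$$\hat\theta_{AL,\lambda}=\arg\min_\theta\ |Y-Z\theta|^2+\lambda\sum_{i=1}^p\frac{|\theta_i|}{|\hat\theta_{LS,i}|},$$
where $\theta_i$ is set to zero if $\hat\theta_{LS,i}=0$. As in Amann and Schneider (2023), we use a deterministic bound on its distance from least squares.

**Corollary 4.2.** *Let Assumption G hold, let $x_\alpha=\sqrt{2\log(1/\alpha)}$, and suppose $14p+x_\alpha\le n/2$. Define*
$$\kappa_\lambda=k_n(14p+x_\alpha)+\sqrt{\lambda p}/\hat\sigma,\qquad\hat A_\lambda=\{i:|\hat\theta_{AL,\lambda,i}|>\kappa_\lambda se_i\}.$$
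*With probability at least $1-\alpha$, simultaneously for all $\lambda\ge0$:*

*(I) Inference: $|\hat\theta_{AL,\lambda,i}-\theta_i^*|\le\kappa_\lambda se_i$ for every $i$.*

*(II) Variable Selection: $\hat A_\lambda$ contains no false positive, and it contains every $i$ with $|\theta_i^*|>2\kappa_\lambda se_i$.*

The tuning parameter may be chosen from the data in any way. If $\lambda\le p\hat\sigma^2$, then $\kappa_\lambda\le k_n(15p+x_\alpha)$. By Corollary 4.1, this is optimal up to the constant in front of $p$.

## 5 Conclusions

Inference that is valid for all stationary Gaussian dynamics is possible, and its cost is of order $p$ standard errors when $p\le\sqrt n$. Least squares attains this order, as does a moderately tuned adaptive lasso. Any method that promises more must restrict the persistence of the regressors or the form of the feedback.

Our upper and lower constants are far apart, and the explicit critical values will be very conservative for most designs. The sharp constant remains open. So does the case of GARCH errors, which Theorem 3.2 does not cover.

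## Appendix: Proofs of the Theorems

Auxiliary notation is local to each proof. The letter $C$ denotes absolute constants that may change from line to line. Theorem 3.1 rests on two lemmas.

**Lemma A.1.** *Let $\{y_t\}$ be a real Gaussian process with $\{y_t-Ey_t\}$ stationary. Let $\{\nu_t\}$ be independent standard Gaussian white noise, and let $\mathcal G=\sigma(y_t+\nu_t:t\le0)$. Let $F$ be the conditional covariance matrix of $(y_1,\dots,y_n)'$ given $\mathcal G$, and put $\Lambda=\frac12\log\det(I+F)$. Then*
$$1+\operatorname{tr}F\le\exp\big(6\sqrt\Lambda+2\Lambda/n\big).$$

**Proof:** The absolutely continuous part of the spectrum of $y_t+\nu_t$ has a density $f\ge1$ with respect to $d\omega/2\pi$. By the Kolmogorov–Szegő theorem (Doob, 1953, Chapter XII), the Wold coefficients $g_j$ of this process, for unit variance innovations, are given by
$$\sum_{j\ge0}g_jz^j=\exp\Big(\ell_0+2\sum_{k\ge1}\ell_kz^k\Big),\qquad\ell_k=\frac1{4\pi}\int_{-\pi}^\pi\cos(k\omega)\log f(\omega)\,d\omega.$$
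Thus $I+F=GG'$, where $G$ is lower triangular with entries $g_{t-s}$. In particular, $\Lambda=n\ell_0$.

Because $\log f\ge0$, we have $|\ell_k|\le\ell_0$. Hence $|g_j|$ is at most the $j$-th Taylor coefficient of $\exp\{\ell_0+2\ell_0z/(1-z)\}$. Put $x=\sqrt{2\Lambda}$. For $1\le j<n$,
$$|g_j|\le e^{\ell_0}\sum_{k\ge1}\binom{j-1}{k-1}\frac{(2\ell_0)^k}{k!}\le\frac{e^{\ell_0}}n\sum_{k\ge1}\frac{x^{2k}}{k!\,(k-1)!}\le\frac{e^{\ell_0}}n\cdot\frac{xe^{2x}}4,$$
where the last step uses $\binom{2k-1}k\le2^{2k-2}$. Now
$$\operatorname{tr}F=n(e^{2\ell_0}-1)+\sum_{j=1}^{n-1}(n-j)g_j^2.$$
Using $1+a^2\le e^a$ for $a\ge0$, we obtain
$$1+\operatorname{tr}F\le e^{2\ell_0}\Big(1+x^2+\frac{x^2e^{4x}}{32}\Big)\le\exp\Big(2\ell_0+4x+\frac x{\sqrt{32}}\Big).$$
The claim follows since $4\sqrt2+1/4<6$. ∎

The second lemma says that a coefficient vector drawn from the data-dependent law $N(0,V^{-1})$ can be treated as fixed in advance, at a logarithmic cost of order $p^2$.

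**Lemma A.2.** *Let Assumption G hold, and let $\tilde c=V^{-1/2}\zeta$, where $\zeta\sim N(0,I_p)$ is independent of everything else. Let $M(c)\ge0$ be jointly measurable, with $E[M(c)|\mathcal F_0]\le1$ for every fixed $c\in\mathbb R^p$. Then, for $8p/n\le\delta<1$,*
$$E\,M(\tilde c)^{1-\delta}\le\exp(13p^2/\delta).$$

**Proof:** Put $h=\delta/2$ and $\Delta=\sqrt{\det V}$. Then
$$E\,M(\tilde c)^{1-2h}=(2\pi)^{-p/2}\int E\big[\Delta\,M(c)^{1-2h}e^{-|Zc|^2/2}\big]\,dc.\tag{3}$$
Fix $c$. Define $\mathcal G$, $F$ and $\Lambda$ as in Lemma A.1 for $y_t=c'Z_t$, with $\nu$ independent of everything else. Let
$$y=Zc,\qquad\bar y=E[y|\mathcal G],\qquad s=\frac h{1+\operatorname{tr}F},\qquad N=Ee^{-s|y|^2/2}.$$
The random variable under the integral in (3) equals $A_1^hA_2^{1-2h}A_3^h$, where
$$A_1=\Delta^{1/h}e^{-s|y|^2/2},\qquad A_2=M(c)e^{-s|\bar y|^2/2},\qquad A_3=e^{-(1/h-s)|y|^2/2+(1/h-2)s|\bar y|^2/2}.$$
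We bound the three expectations.

By the conditional Jensen inequality, $Ee^{-s|\bar y|^2/2}\le e^{s\operatorname{tr}F/2}N\le e^{1/4}N$. Since $E[M(c)|\mathcal G]\le1$, it follows that $EA_2\le e^{1/4}N$.

Next, $1/h-s\ge1$, and
$$E[e^{-|y|^2/2}|\mathcal G]=e^{-\Lambda}e^{-\bar y'(I+F)^{-1}\bar y/2}\le e^{-\Lambda}e^{-s|\bar y|^2/(2h)}.$$
Therefore $EA_3\le e^{-\Lambda}Ee^{-s|\bar y|^2}\le e^{-\Lambda}e^{1/4}N$.

For $A_1$, consider the probability measure with density $e^{-s|y|^2/2}/N$. Under it, $Z$ is still Gaussian. A polynomial $R$ of degree at most $p$ in a Gaussian vector satisfies $\|R\|_q\le(q-1)^{p/2}\|R\|_2$ for $q\ge2$ (Janson, 1997, Chapter 5). By the Cauchy–Binet formula, $\Delta^2$ is a sum of squares of such polynomials. Minkowski's inequality then gives the same bound for $\Delta$.

Combining this bound with $\|\Delta\|_2\le\|\Delta\|_1^{1/3}\|\Delta\|_4^{2/3}$ gives $\|\Delta\|_2\le3^p\|\Delta\|_1$. Hence
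$$(EA_1)^h=N^h\|\Delta\|_{1/h}\le N^{h-1}(9/h)^{p/2}E\big[\Delta e^{-s|y|^2/2}\big].$$
Hölder's inequality now yields
$$E\big[\Delta M(c)^{1-2h}e^{-|y|^2/2}\big]\le e^{1/4}(9/h)^{p/2}\,e^{-h\Lambda}\,E\big[\Delta e^{-s|y|^2/2}\big].\tag{4}$$

Both $s$ and $\Lambda$ depend on $c$, and we now remove this dependence. Let $s_v=h\exp(-6\sqrt v-2v/n)$. By Lemma A.1, $s\ge s_v$ for all $v\ge\Lambda$. So
$$e^{-h\Lambda}e^{-s|Zc|^2/2}\le\int_0^\infty he^{-hv}e^{-s_v|Zc|^2/2}\,dv.$$
Also, $(2\pi)^{-p/2}\int\Delta e^{-s_v|Zc|^2/2}dc=s_v^{-p/2}$. By (3), (4) and Tonelli's theorem,
$$E\,M(\tilde c)^{1-2h}\le e^{1/4}(3/h)^p\int_0^\infty h\exp\big(-hv+3p\sqrt v+pv/n\big)\,dv.$$
Since $p/n\le h/4$ and $3p\sqrt v\le hv/2+9p^2/(2h)$, the integral is at most $4e^{9p^2/(2h)}$. Finally, $\log(4e^{1/4})\le0.82/h$ and $\log(3/h)\le1.11/h$. The total is at most $\exp(6.5p^2/h)$. ∎

**Proof of Theorem 3.1:** We may take $\sigma=1$. Put
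$$w=14p+x,\qquad\delta=\frac{4p}w,\qquad q=1-\delta,\qquad r=e^{-w^2/n},\qquad b=\frac{r^q-r}{1-r}.$$
Then $8p/n\le\delta<1$. Also $r\delta\le b<1$, because $r^{-\delta}-1\ge\delta(1-r)$. Define $\tau,a>0$ by $\tau^2=r^{-q}$ and $1+qa^2=1/b$, and let
$$M(c)=\tau^n\exp\Big(\frac{|\epsilon|^2-|\tau\epsilon-aZc|^2}2\Big).$$
This is a product of conditional likelihood ratios, so $E[M(c)|\mathcal F_0]=1$.

Given the data, $Z\tilde c$ is standard normal on the column space of $Z$. Therefore
$$E[M(\tilde c)^q\,|\,Z,\epsilon]=b^{p/2}\tau^{nq}\exp\Big(\frac q2\big\{|\epsilon|^2-\tau^2(RSS+bQ)\big\}\Big).$$
If $LR\ge w^2$, then $RSS\le r|\epsilon|^2$, and so
$$RSS+bQ\le\{b+(1-b)r\}|\epsilon|^2=r^q|\epsilon|^2.$$
On this event, the conditional expectation is at least $(r\delta)^{p/2}e^{q^2w^2/2}$. Lemma A.2 and Markov's inequality give
$$2\log P(LR\ge w^2)\le-(w-4p)^2+\frac{26p^2}\delta+p\log\frac1\delta+\frac{pw^2}n.$$
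The last three terms are at most $6.5pw$, $0.1pw$ and $0.5pw$. The right side is thus at most
$$-(10p+x)^2+7.1p(14p+x)\le-x^2.\qquad∎$$

**Proof of Theorem 3.2:** We use two published results.

(a) Any $k\ge p$ real polynomials of degree at most $D$ in $p$ variables realize at most $(8eDk/p)^p$ sign patterns in $\{-1,0,1\}^k$ (Warren's theorem; see Goldberg and Jerrum, 1995).

(b) If independent random variables have densities bounded by $K$, then any $m$ orthonormal linear forms in them have a joint density bounded by $(CK)^m$ (Rudelson and Vershynin, 2015, Theorem 1.1). The vector of these forms therefore has norm less than $\gamma$ with probability at most $(CK\gamma)^m$. By $L^2$ approximation, this last bound also holds for infinite linear forms.

*Step 1: Reductions.* Append to $Z_t-\mu$ an independent standard normal coordinate that is constant in time. The new column space contains the old one. Then add a small independent Gaussian white noise to every coordinate, and include all new variables in every $\mathcal F_t$.

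The statistic $|P_Z\epsilon|^2=\sup_c(2\epsilon'Zc-|Zc|^2)$ is lower semicontinuous in $Z$. A bound for the perturbed design therefore passes to the limit as the noise vanishes. After replacing $p$ by $p+1$, we may assume that $\mu=0$ and that every finite set of coordinates has a density and a nonsingular covariance matrix.

Let $m=2p$. If $n<m$, the theorem follows from $E|\epsilon|^2\le n\sigma^2$. Otherwise put $d=\lfloor n/m\rfloor$, so that $md\le n<2md$. Let $V_0=\sum_{t=1-n}^0Z_tZ_t'$. We shall find a number $R$ with $\log R\le C\{p+\log(K/\alpha)\}$ such that
$$P(V\preceq RV_0)\ge1-\alpha,\qquad P(V_0\preceq RV)\ge1-\alpha.\tag{5}$$
Only stationarity and (i) will be used for this. Both are invariant under time reversal, so it suffices to prove the first inequality.

*Step 2: Extrapolation.* For $r=1,\dots,d$, let $X_r$ be the $m\times p$ matrix with rows $Z_{r+jd}'$, $-m\le j<0$. Then $\sum_r|X_rc|^2\le c'V_0c$. For $c\ne0$, the matrix $T(c)=\operatorname{Cov}(X_rc)$ does not depend on $r$. Let $\rho(c)^2$ be its smallest eigenvalue.

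Let $\eta_r\in\mathbb R^N$, with $N=3mp$, be the vector of all coordinates of $Z_{r+jd}$, $-m\le j<2m$, linearly transformed to have identity covariance. Any linear combination of these coordinates is bounded by $|\eta_r|$ times its standard deviation.

Consider the stationary sequence $x_j=c'Z_{r+jd}$. Let $\phi_k$ be its prediction error polynomial of order $k$, with $\phi_k(0)=1$. The corresponding error variances $\sigma_k^2$ are nonincreasing. The polynomial $\phi_k$ has no zeros in the open unit disc (Grenander and Szegő, 1958, Chapter 2). Its coefficients therefore have absolute sum at most $2^k$, and those of $1/\phi_k$ are dominated by those of $(1-z)^{-k}$.

The prediction errors of orders $0,\dots,m-1$ orthogonalize $X_rc$. Hence
$$\operatorname{tr}T(c)^{-1}\le\sum_{k<m}4^k/\sigma_k^2\le4^m/\sigma_m^2,$$
which gives $\sigma_m\le2^m\rho(c)$. With $L$ the lag operator, it follows that $|\phi_m(L)x_j|\le2^m\rho(c)|\eta_r|$ for $0\le j<2m$.

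Solve this recursion forward from $x_{-m},\dots,x_{-1}$. The first $2m$ coefficients of $(1-z)^{-m}$ sum to at most $8^m$, so
$$\max_{0\le j<2m}|x_j|\le16^m\big(|X_rc|+\rho(c)|\eta_r|\big).$$
The dates $r+jd$ with $0\le j<2m$ cover $1,\dots,n$. Thus, for all $c\ne0$,
$$c'Vc\le C^m\Big(c'V_0c+\rho(c)^2\sum_{r=1}^d|\eta_r|^2\Big).\tag{6}$$

*Step 3: A uniform lower bound.* Fix $r$, and write $X_rc=B(c)\eta_r$, where $B(c)$ is linear in $c$. The matrix $\Pi(c)=B(c)'T(c)^{-1}B(c)$ is an orthogonal projection of rank $m$, and
$$|X_rc|\ge\rho(c)\,|\Pi(c)\eta_r|.$$

Let $0<\gamma\le1$, $U=\sqrt{8N/\alpha}$ and $J=\lceil NU/\gamma\rceil$. Classify the vectors $c\ne0$ by the signs of
$$\det T(c)\,\{\Pi_{ab}(c)-j/J\},\qquad1\le a,b\le N,\quad|j|\le J.$$
These are polynomials in $c$ of degree at most $2m$. By (a), there are at most $(CJN^2)^p$ classes. Within a class, the matrices $\Pi(c)$ differ by at most $N/J\le\gamma/U$ in operator norm.

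Choose one representative from each class. If $|\eta_r|\le U$ and $|\Pi(c)\eta_r|<\gamma$ for some $c$, then $|\Pi(c_0)\eta_r|<2\gamma$ for some representative $c_0$. By (b) and Markov's inequality,
$$P\big(|X_rc|<\gamma\rho(c)\text{ for some }c\big)\le\frac\alpha8+(CJN^2)^p(CK\gamma)^{2p}\le\frac\alpha8+(C_1N^3UK^2\gamma)^p,$$
where $C_1\ge1$ is absolute. With $\gamma=\alpha/(8C_1N^3UK^2)$, this is at most $\alpha/4$.

By Markov's inequality, with probability at least $1-\alpha/2$ the exceptional event occurs for at most half of the indices $r$. In that case $c'V_0c\ge d\gamma^2\rho(c)^2/2$ for all $c$. Also, $\sum_r|\eta_r|^2\le2dN/\alpha$ with probability at least $1-\alpha/2$. Inserting both bounds in (6) proves (5), with $R=C^m\{1+4N/(\alpha\gamma^2)\}$.

*Step 4: The martingale bound.* We follow Lai and Wei (1982). Let
$$G_t=V_0/R+\sum_{s=1}^tZ_sZ_s',\qquad S_t=\sum_{s=1}^tZ_s\epsilon_s,\qquad l_t=Z_t'G_t^{-1}Z_t.$$
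Then $l_t$ is $\mathcal F_{t-1}$-measurable and $l_t\le\log(\det G_t/\det G_{t-1})$. By (ii),
$$E[S_t'G_t^{-1}S_t|\mathcal F_{t-1}]\le S_{t-1}'G_{t-1}^{-1}S_{t-1}+\sigma^2l_t.$$
Let $\tau$ be the largest $t\le n$ with $\sum_{s\le t}l_s\le p\log(1+R^2)$. Because $l_t$ is predictable, $\tau$ is a stopping time. Hence
$$E[S_\tau'G_\tau^{-1}S_\tau]\le\sigma^2p\log(1+R^2).$$
On the intersection of the two events in (5), we have $\tau=n$ and $G_n\preceq2V$. There, $|P_Z\epsilon|^2\le2S_\tau'G_\tau^{-1}S_\tau$. Consequently,
$$P\big(|P_Z\epsilon|^2>2\sigma^2p\log(1+R^2)/\alpha\big)\le3\alpha.$$
Replacing $\alpha$ by $\alpha/3$ completes the proof. ∎

**Proof of Theorem 4.1:** Put
$$m=p-2,\qquad\ell=\frac{m^2}{100n},\qquad\beta=e^{-\ell}.$$
All limits as $p\to\infty$ are uniform in $n\ge16p$.

*Step 1: The models.* Let $u$, $e$ and $\nu$ be independent standard Gaussian white noises. The function
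$$B(z)=\exp\Big(-\ell\,\frac{1+z}{1-z}\Big)$$
is bounded and analytic in the unit disc. It has real coefficients, $B(0)=\beta$, and $|B|=1$ almost everywhere on the circle. Hence $v=B(L)u$ is also standard white noise. For $0<\rho<1$, define
$$X^1_t=v_t-\beta u_t,\qquad X^0_t=-\sum_{k=1}^m\frac1{k!}\Big(\frac{2\ell L}{1-\rho L}\Big)^kv_t.$$
Then $X_t^1$ depends only on $u_s$ for $s<t$, and $X^0_t$ depends only on $v_s$ for $s<t$.

Let $N_t$ be the stationary solution of
$$N_t=(1-1/n)N_{t-1}+2^{-m}\nu_t/n.$$
The vector $N=(N_1,\dots,N_n)'$ satisfies $E|N|^2\le4^{-m}$.

For the controls, let $\zeta(s)=\int\psi(s-x)\,d\mathbb B(x)$. Here $\psi\ne0$ is smooth with compact support, and $\mathbb B$ is an independent two-sided Brownian motion in $\mathbb R^{p-1}$. Put $W_t=\zeta(ht)$. The constants $\rho$ and $h>0$ are chosen in Step 2.

In both families $Z_t=(X_t,W_t')'$, with
$$\begin{aligned}P_{0,b}:&\quad X_t=X_t^0+N_t+b'W_t,&\qquad Y_t&=v_t+\beta e_t,\\ P_{1,b}:&\quad X_t=X_t^1+N_t+b'W_t,&\qquad Y_t&=X_t-b'W_t+\beta(u_t+e_t).\end{aligned}$$
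Let $\mathcal F_t$ be generated by the entire paths of $W$ and $N$, together with $(v_s,e_s)_{s\le t}$ under $P_{0,b}$ and $(u_s,e_s)_{s\le t}$ under $P_{1,b}$. The errors $v_t+\beta e_t$ and $\beta(u_t+e_t)$ are then independent of $\mathcal F_{t-1}$.

All these processes are stationary and Gaussian with absolutely continuous spectra, so they are ergodic. The vector $N$ and the columns of the matrix $W$ are independent and nondegenerate, which gives the rank conditions. The models therefore belong to $\Gamma_0$, and (I) holds.

*Step 2: The regressors almost agree modulo the controls.* Let $D=X^0-X^1$ and $z=e^{-i\omega}$. As a filter of $v$, the process $D$ has frequency response
$$\hat D=e^w-\sum_{k=0}^m\frac{w_\rho^k}{k!},\qquad w=\frac{2\ell z}{1-z},\quad w_\rho=\frac{2\ell z}{1-\rho z}.$$
For $0<|\omega|\le\pi$ we have $\operatorname{Re}w=-\ell$, $|w|\le\pi\ell/|\omega|$ and $|w_\rho|\le2|w|$.

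Let $\nabla D=(D_t-D_{t-1})_{t=2}^n$, and let $\mathcal P_k$ denote the polynomial sequences of degree less than $k$. Approximate $e^{i\omega t}$ either by zero or by its Taylor polynomial in $t$. The spectral representation gives
$$E\operatorname{dist}(\nabla D,\mathcal P_m)^2\le n\int_{-\pi}^\pi|1-z|^2|\hat D|^2\min\Big(1,\frac{(n|\omega|)^m}{m!}\Big)^2\frac{d\omega}{2\pi}.\tag{7}$$
The integrand is bounded uniformly in $\rho$ and $\omega$, so we may let $\rho\to1$ under the integral. Because $\operatorname{Re}w\le0$, Taylor's formula bounds the limit of $|\hat D|$ by $|w|^{m+1}/(m+1)!$. The limit of $|1-z||\hat D|$ is thus at most $2\ell(\pi\ell/|\omega|)^m/m!$.

Put
$$\omega_0=\frac{(m!)^{1/m}}n\le\frac mn,\qquad a=\frac{(\pi\ell n)^m}{(m!)^2}\le\Big(\frac{\pi e^2}{100}\Big)^m\le4^{-m}.$$
The limit of the right side of (7) is at most
$$4\ell^2na^2\int_{\mathbb R}\min\Big(1,\frac{\omega_0}{|\omega|}\Big)^{2m}\frac{d\omega}{2\pi}\le4\ell^2m\,16^{-m}.$$
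We can therefore fix $\rho<1$ such that $nE\operatorname{dist}(\nabla D,\mathcal P_m)\le m^34^{-m}$.

Let $\|x\|_*^2=x'\operatorname{Cov}(N)^{-1}x$, and let $\operatorname{dist}_*$ be the associated distance. If $x_1=0$, the autoregressive form of $N$ gives
$$\|x\|_*\le2^mn\big(|\nabla x|+|x|/n\big)\le2^{m+1}n|\nabla x|.$$
Every element of $\mathcal P_m$ is the difference sequence of an element of $\mathcal P_{m+1}$ with any prescribed first value. Hence
$$E\operatorname{dist}_*(D,\mathcal P_{m+1})\le2m^32^{-m}.$$

The functions $\psi,\psi',\dots,\psi^{(m)}$ are linearly independent. The Wronskian at zero of the $m+1$ coordinates of $\zeta$ is therefore almost surely nonzero. So there are linear combinations of these coordinates of the form $f_j(s)=s^j+O(s^{m+1})$, for $j=0,\dots,m$.

Since $h^{-j}f_j(ht)\to t^j$ as $h\to0$, the column space of $W$ converges almost surely to $\mathcal P_{m+1}$. By dominated convergence, we can fix $h$ such that
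$$D=Wb_0+x,\qquad E\|x\|_*\le3m^32^{-m},\tag{8}$$
where $b_0$ and $x$ are functions of $(u,W)$.

*Step 3: Proof of (II).* Take $\pi=N(0,H^2I)$. Under the two mixtures, the data $(Y,X,W)$ are respectively the first and the last of
$$(v+\beta e,\ X^0+N+Wb,\ W),$$
$$(v+\beta e,\ X^1+N+Wb,\ W),$$
$$(v+\beta e+N,\ X^1+N+Wb,\ W).$$
Shifting a Gaussian vector changes its law, in total variation, by at most the Mahalanobis length of the shift.

Given $(u,e,W)$, the first triple is obtained from the second by shifting $N$ by $x$ and $b$ by $b_0$. Given $(u,N,W,b)$, the third is obtained from the second by shifting $e$ by $N/\beta$. By (8), the distance between the mixtures is at most
$$3m^32^{-m}+E\min(1,|b_0|/H)+2^{-m}e^\ell.$$
Since $\ell\le m/1600$, this is below $\eta$ when $p$ is large and $H$ is then chosen large.

*Step 4: Proof of (III).* Under $P_{1,b}$, we have $\epsilon=\beta(u+e)$ and $M_WX=M_W(X^1+N)$. Moreover,
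$$se_1=\frac{\hat\sigma}{|M_WX|},\qquad\hat\theta_{LS,1}-1=\frac{\epsilon'M_WX}{|M_WX|^2}.$$
Neither quantity depends on $b$.

The covariance matrix of $X^1$ has trace $A=n(1-\beta^2)$. Its operator norm is at most $\sup|B-\beta|^2\le4$. For large $p$,
$$A\ge\tfrac12\min(n,m^2/50)\ge8p.$$
Given $W$, the variable $|M_WX^1|^2$ thus has mean at least $A-4p\ge A/2$ and variance at most $8A$. With probability tending to one, we have $|M_WX^1|^2\ge A/4$, $|N|\le1$, and
$$\hat\sigma^2\le|\epsilon|^2/(n-p)\le3\beta^2.$$
On this event, for large $p$,
$$\frac1{se_1}>\frac{\sqrt A}{4\beta}=\frac14k_n\Big(\frac m{\sqrt{50}}\Big)\ge k_n\Big(\frac p{30}\Big).$$

Finally, write $\epsilon'M_WX=\epsilon'X^1-\epsilon'P_WX^1+\epsilon'M_WN$. The first term is a sum of martingale differences. Applying the Cauchy–Schwarz inequality to each term gives
$$E|\epsilon'M_WX|\le\sqrt{2A}+\sqrt8\,\beta p+\sqrt2.$$
This is $o(A)$, because $A\to\infty$ and $A/\beta=2n\sinh\ell\ge m^2/50$. Hence $\hat\theta_{LS,1}\to1$ in probability. ∎

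**Proof of Corollary 4.1:** The upper bound follows from (2) and Theorem 3.1 with $x=p$, once $e^{-p^2/2}\le\alpha$.

For the lower bound, choose $\eta<1/2-\alpha$. Suppose that the interval $\tilde\theta_1\pm\kappa\,se_1$ is valid on $\Gamma_0$ for some $\kappa\le k_n(p/60)\le k_n(p/30)/2$. Work under $\int P_{1,b}\,\pi(db)$. The interval contains $1$ with probability at least $1-\alpha$. By (II), it contains $0$ with probability at least $1-\alpha-\eta$. By (III), its length is less than $1$ with probability at least $1-\eta$. These three events cannot occur together, which contradicts $2\alpha+2\eta<1$. ∎

**Proof of Corollary 4.2:** Comparing the penalized criterion at $\hat\theta_{AL,\lambda}$ and at $\hat\theta_{LS}$ gives
$$|Z(\hat\theta_{AL,\lambda}-\hat\theta_{LS})|^2\le\lambda p.$$
Hence $|\hat\theta_{AL,\lambda,i}-\hat\theta_{LS,i}|\le se_i\sqrt{\lambda p}/\hat\sigma$ for all $i$ and $\lambda$. Together with (2) and Theorem 3.1, this proves (I). Statement (II) follows from (I) by the triangle inequality. ∎
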